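# Secure Strong Coordination of Gaussian Actions over Wiretap Channels with Independent Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes an i.i.d. Gaussian source, a decoder must produce a sequence jointly Gaussian with it, and an eavesdropper must learn nothing about either sequence. We find the minimum rate of secret common randomness in two settings. In both, local randomization is allowed and the two receivers have independent noises. For the Gaussian wiretap channel with one channel use per source symbol, we give a closed form for every correlation, power and noise ratio. For discrete wiretap channels with positive transition probabilities, positive capacity and zero secrecy capacity, we give a closed form when the number of channel uses is unrestricted. It depends on a single channel parameter and lies strictly below Wyner's common information. The Gaussian converse uses a new entropy inequality for conditionally independent random vectors.

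## I. Introduction

Two agents who want their actions to be correlated and unpredictable need both communication and a secret key. Over a public noiseless link the tradeoff is known [3], [4]. However fast the link is, the key rate cannot fall below Wyner's common information [2] of the actions.

Cervia, Bassi and Skoglund [1] asked what happens when the link is a wiretap channel. Their inner bound combines a coordination code with a wiretap code, and saves at most the secrecy capacity. They proved it tight when the decoder reproduces the source and has the more capable channel. A later tight result requires a deterministic legitimate channel [5]. These assumptions exclude the case where the channel is noisy and the decoder's action is random given the source. In that case the noise can itself become part of the action, and the region was left open.

In this paper, we solve that case for jointly Gaussian actions, with locally randomized codes and independent noises at the two receivers. For the Gaussian wiretap channel with matched bandwidth, we determine the whole region. When the decoder has the better channel, the key rate is the positive part of the *mutual information* of the actions minus the secrecy capacity. When the eavesdropper has the better channel, the optimal encoder sends a noisy, secretly rotated copy of the source, and it may leave part of its power unused.

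We then treat discrete channels with positive transition probabilities, positive capacity and zero secrecy capacity. If such a channel can be used without limit, it is worth exactly as much as a Gaussian channel with a certain noise ratio. It always lowers the key rate below Wyner's common information, although it cannot carry secret messages at any positive rate.

Section II collects notation and tools. Section III gives the model and the results, and relates them to earlier work. Section IV contains the proofs.

## II. Preliminaries

Logarithms are natural. We write $\mathbb V$ for total variation distance, normalized to be at most one, and $\mathbb D$ for relative entropy. The letter $G$, with any index, denotes a standard Gaussian vector independent of everything introduced before it. For $A\in\mathbb R^n$, let

$$\operatorname{mmse}(A|B)=\mathbb E\|A-\mathbb E[A|B]\|^2,\qquad N(A|B)=\frac{e^{2h(A|B)/n}}{2\pi e}.$$

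Then $N(A|B)\le\operatorname{mmse}(A|B)/n$. We use the following known facts.

**Lemma 1 (Gaussian noise).** Let $\mathbb E\|A\|^2<\infty$ and $s,t>0$.

1. If $h(A|B)$ is finite and $A_s=A+G/\sqrt s$, then $\frac{d}{ds}h(A|B,A_s)=-\frac12\operatorname{mmse}(A|B,A_s)$ [9].
2. If $A_t=A+\sqrt t\,G$, then $\frac{d}{dt}h(A_t|B)=\frac1{2t}\mathbb E\|\mathbb E[G|A_t,B]\|^2$ [10]. Moreover, $h(A_t|B)\to h(A|B)$ as $t\downarrow0$.
3. For fixed $t$, the entropy $h(A+\sqrt t\,G|B)$ is continuous in $A$ for mean-square convergence [11].
4. If $0\le\lambda\le1$ and $f$ is a square-integrable function of $\sqrt\lambda\,G_1+\sqrt{1-\lambda}\,G_2$, then $\operatorname{Var}\mathbb E[f|G_1]\le\lambda\operatorname{Var}f$. This follows from the Hermite expansion.

The next lemma is a form of Hayashi's resolvability bound [12].

**Lemma 2 (Masking).** Let $T$ and $\Theta$ be independent, and let $Z$ have density $p(z|T,\Theta)$. Draw a list $(\Theta_j)_{j\in\mathcal J}$ of independent copies of $\Theta$. Let $I_{\rm list}$ be the mutual information between $T$ and $Z$ when the list is fixed and $\Theta$ is chosen uniformly from it. For every positive probability density $r$ and every real $\theta$,

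$$\mathbb E\,I_{\rm list}\le I(T;Z)+\mathbb E(\jmath-\theta)^++\frac{e^\theta}{|\mathcal J|},\qquad \jmath=\log\frac{p(Z|T,\Theta)}{r(Z)}.$$

*Proof.* The list channel averages to $P_{Z|T}$. Therefore

$$\mathbb E\,I_{\rm list}\le\mathbb E\,\mathbb D(P^{\rm list}_{Z|T}\|P_Z|P_T)=I(T;Z)+\mathbb E\,\mathbb D(P^{\rm list}_{Z|T}\|P_{Z|T}|P_T).$$

Put $\xi=r(Z)/p(Z|T)$, so that $\mathbb E\xi\le1$. By Jensen's inequality over the unused entries of the list, the last term is at most $\mathbb E\log(1+e^{\jmath}\xi/|\mathcal J|)$. The logarithm is at most $(\jmath-\theta)^++e^\theta\xi/|\mathcal J|$. ∎

## III. System Model and Main Results

### A. System Model

The source $U^n$ is i.i.d. standard Gaussian. The legitimate users share a key $C$, which is independent of $U^n$ and uniform on $\lfloor e^{nR_0}\rfloor$ values. A code with $m$ channel uses consists of an encoder $P_{X^m|U^nC}$ and a decoder $P_{V^n|Y^mC}$. The channel is memoryless with law $\bar P_{Y|X}\bar P_{Z|X}$. The eavesdropper observes $Z^m$ and knows the code.

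**Definition 1.** A pair $(\bar P_{V|U},R_0)$ is *achievable* if some sequence of codes satisfies

$$\mathbb V(P_{U^nV^n},\bar P_{UV}^{\otimes n})\to0,\qquad I(U^nV^n;Z^m)\to0.$$

The *secure strong coordination region* $\mathcal S$ is the closure of the set of achievable pairs, where targets $\bar P_{UV}$ are compared in total variation.

**Remark 1.** This is the definition of [1], with real-valued actions and explicit local randomization. The codes in [1] are written as deterministic maps, but the achievability proof there also uses randomized ones.

Fix $0<\rho<1$ and put $D=1-\rho^2$. Let $\bar P_\rho$ be the target under which $U$ and $V$ are standard and jointly Gaussian with correlation $\rho$. Let $R_0^*(\rho)$ be the least $R_0\ge0$ with $(\bar P_\rho,R_0)\in\mathcal S$, or $\infty$ if there is none. The mutual information and Wyner's common information [8] of this target are

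$$I_\rho=\frac12\log\frac1D,\qquad C_\rho=I_\rho+\log(1+\rho).$$

### B. Main Results

For $0<\tau\le1$ and $0\le y\le1$, define

$$F(y)=\frac{y\,((1+\tau)D-y)}{1-(1-\tau)y},\qquad \rho_\tau=\sqrt{\tau^2+(1-\tau^2)\rho^2},\qquad y^*=\frac{(1+\tau)D}{1+\rho_\tau}.$$

The derivative of $F$ has the sign of $(1+\tau)D-2y+(1-\tau)y^2$. Hence $F$ increases up to $y^*\le D$ and decreases afterwards, and $F(y^*)=(y^*)^2$. Set

$$R_\tau(\rho)=\frac12\log\frac{D}{F(y^*)}=I_\rho+\log\frac{1+\rho_\tau}{1+\tau}.\tag{1}$$

Since $\tau\le\rho_\tau<\tau+\rho$, we have $I_\rho\le R_\tau(\rho)<C_\rho$.

#### 1) Gaussian wiretap channel

**Theorem 1.** Let $Y=X+G_Y$ and $Z=X+\sqrt\tau\,G_Z$, with independent noises and $\tau>0$. Let $m=n$ and $\mathbb E\|X^n\|^2\le nP$, and put $y_0=1/(1+P)$. If $D<y_0$, then $R_0^*(\rho)=\infty$. Otherwise,

$$R_0^*(\rho)=\begin{cases}\big[I_\rho-C_{\rm S}\big]^+,&\tau\ge1,\\[2mm] \dfrac12\log\dfrac{D}{F(\max\{y^*,y_0\})},&\tau<1,\end{cases}\tag{2}$$

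where $C_{\rm S}=\frac12\log\frac{1+P}{1+P/\tau}$ is the secrecy capacity for $\tau\ge1$.

**Remark 2.** For $\tau<1$, the optimal scheme uses power $\min\{P,1/y^*-1\}$. Once $P\ge1/y^*-1$, the key rate equals $R_\tau(\rho)$ and more power does not help. For example, take $\tau=\rho=1/2$ and $P\ge0.48$. The key rate is then $0.246$ nats, whereas $C_\rho=0.549$ nats.

#### 2) Discrete channels with zero secrecy capacity

Consider finite alphabets with all transition probabilities positive. For an input law $Q$ and a real function $\psi$ of either output, put

$$\sigma_Q^2(\psi)=\sum_xQ(x)\operatorname{Var}(\psi|X=x).$$

Define the *noise ratio* $\tau$ of the channel as the least $t$ with the following property, or $\infty$ if there is none.

**Property $(\mathrm V_t)$.** For every $Q$ and every $\psi(Y)$, there is a function $\chi(Z)$ with $\mathbb E[\chi|X=x]=\mathbb E[\psi|X=x]$ for all $x$, and $\sigma_Q^2(\chi)\le t\,\sigma_Q^2(\psi)$.

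In words, the eavesdropper can match any unbiased estimator of the decoder with at most $t$ times its average variance.

**Theorem 2.** Let $\bar P_{Y|X}\bar P_{Z|X}$ be a finite channel with positive transition probabilities. Suppose that $\bar P_{Y|X}$ has positive capacity and that the secrecy capacity is zero. Then $0<\tau\le1$. If the number $m$ of channel uses is unrestricted, then

$$R_0^*(\rho)=R_\tau(\rho).$$

**Remark 3.** For binary symmetric channels with crossover probabilities $0<\epsilon_Z\le\epsilon_Y<1/2$,

$$\tau=\frac{\epsilon_Z(1-\epsilon_Z)(1-2\epsilon_Y)^2}{\epsilon_Y(1-\epsilon_Y)(1-2\epsilon_Z)^2}.$$

The achievability part of Theorem 2 uses the closure in Definition 1: its codes coordinate targets arbitrarily close to $\bar P_\rho$.

#### 3) An entropy inequality

The converse of Theorem 1 requires the following result when $\rho$ is close to its largest feasible value.

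**Theorem 3.** Let $U,V\in\mathbb R^n$ have finite second moments and be conditionally independent given $(W,C)$. Suppose that $h(U|W,C)$ and $h(V|W,C)$ are finite. Then

$$\frac1n\mathbb E\|U-V\|^2\ \ge\ N(U|C)\,e^{-\frac2nI(V;W|C)}+N(V|C)\,e^{-\frac2nI(U;W|C)}.\tag{3}$$

**Remark 4.** Each entropy power in (3) is paired with the information carried by the *other* vector. The inequality is sharp. Take centered jointly Gaussian scalars, with $C$ constant and with correlations $a$ and $b$ of $U$ and $V$ with $W$. The two sides then differ by $(b\sigma_U-a\sigma_V)^2$.

### C. Comparison with Previous Results

Evaluated for $\bar P_\rho$, the inner bound of [1] requires at least $C_\rho$ minus the secrecy capacity. For $\tau\ge1$, Theorem 1 improves on this by $\log(1+\rho)$ whenever $R_0^*>0$. At $D=y_0$, that bound allows no finite key rate, because its constraints force $V$ to be a function of the auxiliary variable. Theorem 1 gives $\frac12\log(1+P/\tau)$ there. In the setting of Theorem 2, the bound of [1] never goes below $C_\rho$.

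Using channel noise as part of the action was proposed, without secrecy, in [6] and [7]. Gaussian synthesis over noiseless links is studied in [21]. Maurer [22] showed that independent noise gives secrecy against a better eavesdropper when two-way public discussion is available. Here communication is one-way.

Our achievability proofs adapt known ideas. Key-selected rotations and permutations are due to Yu, Li and Li [13]. Superposed analog and secret digital signals appear in [14] and [15]. Those works measure distortion or equivocation of the source, whereas here the source and the action must be jointly hidden under strong secrecy.

The Gaussian converse uses an auxiliary receiver, a method developed in general in [17]. Property $(\mathrm V_t)$ is in the spirit of the $\chi^2$ description of the less noisy order [18]. Inequality (3) resembles Courtade's strengthened entropy power inequality [16], but it assumes no Gaussian summand and has a second moment on the left.

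We do not determine the region for general targets, for correlated noises, or for other finite bandwidth ratios.

## IV. Proofs

### A. Proof of Theorem 1

#### 1) Achievability

Suppose $D>y_0$. The case $D=y_0$ follows by closure. Fix $y\in(y_0,D]$, and put $p=1/y-1$ and $\sigma^2=1+\tau-y/D$. Fix $q\ge0$ with $p+q<P$. We show that every positive rate

$$R_0>\frac12\log\frac{p+q+\tau}{\sigma^2}-\frac12\log\frac{1+p+q}{1+p}\tag{4}$$

is achievable. For $\tau\ge1$, take $y=D$ and $q\uparrow P-p$; the right side tends to $I_\rho-C_{\rm S}$. For $\tau<1$, take $q=0$; the right side equals $\frac12\log(D/F(y))$. This gives (2).

*The scheme.* We first send $k=n-2$ source symbols in $\ell=n-1$ channel uses. Choose $p'>p$, close to $p$, with $p'+q<P$. Put $a=\rho\sqrt{(1+p)/p}$, which is at most one because $y\le D$. The encoder forms

$$A=\sqrt p\,\big(aU^k+\sqrt{1-a^2}\,G\big),\qquad B=\Big(A,\ \sqrt{(\ell p'-\|A\|^2)^+}\Big)\in\mathbb R^\ell.\tag{5}$$

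The extra coordinate hides the norm of $A$.

The encoder also draws a uniform local message $M$ of rate $R<\frac12\log\frac{1+p'+q}{1+p'}$. If $q=0$, then $M$ is constant and $R=0$. For each value $j$ of $J=(C,M)$, draw independently a Gaussian codeword $S_j$ with covariance $qI_\ell$ and a uniformly distributed orthogonal matrix $O_j$. The channel input is

$$X^\ell=S_J+O_JB.$$

The decoder finds the codeword $S_{\hat J}$ nearest to $Y^\ell$ among those with key $C$. It outputs the first $k$ coordinates of $O_{\hat J}^{\mathsf T}(Y^\ell-S_{\hat J})/\sqrt{1+p}$.

*Coordination.* Let $\tilde V$ be the output computed with the true index $J$. Both noises are rotation invariant, so we can write

$$\tilde V=\frac{A+G_1}{\sqrt{1+p}},\qquad Z^\ell=S_J+O_J(B+\sqrt\tau\,G_2),$$

where $G_1$, $G_2$, $J$ and $(U^k,B)$ are independent. Thus $T=(U^k,\tilde V)$ has exactly the target law.

The vector $O_JB+G_Y$ is independent of the codewords, and its squared norm concentrates exponentially at $\ell(1+p')$. The standard union bound for nearest-neighbor decoding of a Gaussian codebook [19] therefore applies. Averaged over the list, $P_e=\mathbb P\{\hat J\ne J\}$ is exponentially small.

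*Secrecy.* Apply Lemma 2 with $\Theta=(S,O)$. With a fresh mask, the law of $Z^\ell$ given $B$ depends only on $\|B\|$. Compare it with the law obtained when $\|B\|^2=\ell p'$. Convexity of relative entropy gives

$$I(T;Z^\ell)\le\frac1{2\tau}\mathbb E\big(\|B\|-\sqrt{\ell p'}\big)^2\to0,$$

because $\|B\|^2=\max\{\|A\|^2,\ell p'\}$ and $p<p'$.

Each coordinate of $A$ has variance $1-y/D$ given $T$. So, given $T$, the first $k$ coordinates of $B+\sqrt\tau\,G_2$ are Gaussian with covariance $\sigma^2I_k$. The conditional density of the last coordinate is at most $(2\pi\tau)^{-1/2}$. Let $r$ be the centered Gaussian density with covariance $s^2I_\ell$, where $s^2=p'+q+\tau$. Then

$$\jmath\le\frac k2\log\frac{s^2}{\sigma^2}+\frac12\log\frac{s^2}\tau+\frac12\Big(\frac{\|Z^\ell\|^2}{s^2}-\chi_k^2\Big),$$

where $\chi_k^2$ is a chi-square variable with $k$ degrees of freedom.

Both terms in the last bracket have second moment $O(n^2)$, and both concentrate exponentially at $n$. Hence $\mathbb E(\jmath-\theta)^+\to0$ for $\theta=n(\frac12\log(s^2/\sigma^2)+\epsilon)$ and any $\epsilon>0$. By (4), we can choose $p'$ and $R$ so that $R_0+R>\frac12\log(s^2/\sigma^2)$. Lemma 2 then gives $\mathbb E\,I_{\rm list}\to0$.

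The average input energy is $\ell(p'+q)+o(1)$. By Markov's inequality, some list has vanishing $I_{\rm list}$, exponentially small $P_e$, and energy at most $nP'$, for a fixed $P'<P$.

Fix such a list, and let $E$ indicate a decoding error. On $E=0$ we have $V^k=\tilde V$. The eavesdropper's noise is independent of $(T,E,V^k,X^\ell)$, so

$$\begin{aligned}I(U^kV^k;Z^\ell)&\le I_{\rm list}+H(E)+P_e\,I(X^\ell;Z^\ell|T,E=1)\\&\le I_{\rm list}+H(E)+P_e\,\frac\ell2\log\Big(1+\frac{nP}{\ell\tau P_e}\Big)\to0.\end{aligned}$$

*The last two symbols.* Let $L=\lceil\log n\rceil$. Quantize $(U_{n-1},U_n)$ to $L$ points, with an error that tends to zero in probability. Add a fresh key symbol to the index modulo $L$, multiply the result by $L$, and send it in the last channel use. This costs energy at most $L^4=o(n)$ and $\log L=o(n)$ nats of key.

The decoder rounds $Y_n/L$ and removes the key modulo $L$, obtaining a point $\hat U$. It outputs $\rho\hat U+\sqrt D\,G$. The law of these two pairs tends to $\bar P_\rho^{\otimes2}$ in total variation. The decoded index is the true index plus the rounded value of $G_{Y,n}/L$, modulo $L$. So both pairs are independent of $(X_n,Z_n)$. This part of the code is also independent of the first part, which completes the achievability proof.

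#### 2) Converse

From now on, $U,V,X,Y,Z$ denote whole blocks. Put

$$\Gamma=(2\pi e)^{-2}\exp\Big(\frac2nh(U,V|Z,C)\Big).$$

Total variation controls neither moments nor differential entropy, so we begin by regularizing the decoder. This step holds for any channel.

**Lemma 3.** Suppose $(\bar P_\rho,R_0)\in\mathcal S$. Then there is a sequence of codes, with $n\to\infty$ and key rates tending to $R_0$, in which $V$ contains independent additive Gaussian noise and

$$\mathbb E\|V\|^2=n,\qquad \tfrac1n\mathbb E\langle U,V\rangle\to\rho,\qquad I(U,V;Z)\to0,\qquad \liminf\Gamma\ge De^{-2R_0}.$$

*Proof.* Let the decoder clip each output symbol to $[-\Lambda,\Lambda]$ and add $\epsilon G$. Call the result $V'$. This cannot increase the leakage.

Consider two laws of $(U,V)$ on $\mathbb R^{2n}$ at total variation distance $\delta$, both with standard Gaussian $U$. Couple them to agree outside an event of probability $\delta$, and condition on the indicator of this event. On the event, the conditional entropy of $V'$ lies between $\frac n2\log(2\pi e\epsilon^2)$ and $\frac n2\log(2\pi e(\Lambda^2+\epsilon^2))$. Hence the two values of $\frac1nh(V'|U)$ differ by at most

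$$\frac{h_2(\delta)}n+\frac\delta2\log\Big(1+\frac{\Lambda^2}{\epsilon^2}\Big),$$

where $h_2$ is the binary entropy. The values of $\frac1n\mathbb E\|V'\|^2$ differ by at most $\Lambda^2\delta$. Those of $\frac1n\mathbb E\langle U,V'\rangle$ differ by at most $2\Lambda\sqrt\delta$.

Use these bounds first to compare a code with its i.i.d. target. Use them again, with $n=1$, to compare that target with $\bar P_\rho$. Under $\bar P_\rho$, let $\Lambda\to\infty$ and then $\epsilon\to0$. The moments converge, and $h(V'|U)\to\frac12\log(2\pi eD)$ by Lemma 1(3).

Take a diagonal sequence and rescale $V'$ by factors tending to one. The last claim follows from $h(U,V|Z,C)\ge h(U,V)-I(U,V;Z)-H(C)$. ∎

The bounds below are continuous in $\rho$, so we write $\rho$ for $\frac1n\mathbb E\langle U,V\rangle$.

*Feasibility and the case $\tau\ge1$.* We have

$$nI_\rho\le I(U;V)\le I(U;Y|C)\le\frac n2\log(1+P),$$

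so $D\ge y_0$. Also, $H(C)\ge I(U;C|Z)=I(U;Z|C)-I(U;Z)$.

The difference $I(U;Y|C)-I(U;Z|C)$ depends only on the two marginal channels. For $\tau\ge1$, we may evaluate it with $Z$ a degraded version of $Y$. It is then at most $I(X;Y|Z)\le nC_{\rm S}$. Therefore $R_0\ge I_\rho-C_{\rm S}$.

Now let $\tau<1$. By Lemma 3, it suffices to prove

$$\Gamma\le\max_{y_0\le y\le1}F(y).\tag{6}$$

*An estimator for the eavesdropper.* Put

$$\bar V=\mathbb E[V|X,C],\qquad v=\tfrac1n\mathbb E\|V-\bar V\|^2,\qquad \psi(Y,C)=\mathbb E[V|Y,C].$$

Define $\chi=\mathbb E[\psi(Z+\sqrt{1-\tau}\,G,C)\,|\,Z,C]$. By Lemma 1(4), applied to each coordinate given $(X,C)$,

$$\mathbb E[\chi|X,C]=\bar V,\qquad \mathbb E\|\chi-\bar V\|^2\le\tau nv.\tag{7}$$

Add independent centered noise to $\chi$ so that the second relation is an equality.

Given $(X,C)$, the vectors $U$, $V$ and $\chi$ are independent. Their Gram matrix for the inner product $\frac1n\mathbb E\langle\cdot,\cdot\rangle$ is therefore

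$$\begin{pmatrix}1&\rho&\rho\\ \rho&1&1-v\\ \rho&1-v&1-(1-\tau)v\end{pmatrix},$$

with determinant $v((1+\tau)D-v)$. Subtract from $U$ and $V$ their projections on $\chi$. The two residuals have a Gram matrix with determinant $F(v)$. Gaussian maximization of entropy and concavity of $\log\det$ give

$$\Gamma\le F(v).\tag{8}$$

This proves (6) when $v\ge y_0$. Assume from now on that $v<y_0$.

*An intermediate receiver.* Split the decoder's noise by writing

$$W=X+\sqrt{\tfrac\tau{1+\tau}}\,G_1,\qquad Y=W+\sqrt{\tfrac1{1+\tau}}\,G_2.$$

Then $U$ and $V$ are independent given $(W,C)$.

The statistic $(\tau Y+Z)/(1+\tau)$ is sufficient for $X$ given $(Y,Z)$, and its noise has variance $\tau/(1+\tau)$. Hence $h(U|Y,Z,C)=h(U|W,C)$. It follows that

$$\begin{aligned}h(U|Z,C)&=h(U|W,C)+I(U;Y|Z,C),\\ h(V|U,Z,C)&\le h(V|X,C)+I(X;Y|U,Z,C).\end{aligned}$$

The two mutual informations add up to $I(X;Y|Z,C)$. Estimating $Y$ linearly from $Z$ bounds this sum by $\frac n2\log\kappa$, where $\kappa=1+P\tau/(P+\tau)$. Thus

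$$\Gamma\le\kappa\,N(U|W,C)\,N(V|X,C).\tag{9}$$

Define

$$g(x)=x\Big(1-\frac{\rho^2}{1-x}\Big),\qquad b=\frac{y_0}{1+\tau}.$$

The function $g$ increases on $[0,1-\rho]$ and decreases on $[1-\rho,1)$. The identity $\kappa/(1-b)=(1+\tau)/(1-(1-\tau)y_0)$ shows that

$$\kappa(1+\tau)\,g(b)=F(y_0).\tag{10}$$

*Case $b\le1-\rho$.* Put $u=\frac1n\operatorname{mmse}(U|W,C)$ and $w=\frac1n\operatorname{mmse}(V|W,C)$. Conditional independence and the Cauchy–Schwarz inequality give $\rho^2\le(1-u)(1-w)$. Lemma 1(4), with $\lambda=\tau/(1+\tau)$, gives $w\ge v/(1+\tau)$. By (9) and (10),

$$\Gamma\le\kappa uv\le\kappa(1+\tau)\,g\Big(\frac v{1+\tau}\Big)\le\kappa(1+\tau)\,g(b)=F(y_0).$$

*Case $b>1-\rho$.* Put $\Pi=N(U|W,C)\,N(V|W,C)$. We have

$$h(V|X,C)-h(V|W,C)=I(W;V|X,C)\le I(W;Y|X)=\frac n2\log(1+\tau).$$

So (9) gives $\Gamma\le\kappa(1+\tau)\Pi$.

Let $x=\exp(-\frac2nI(V;W|C))$. Since $I(V;W|C)\le I(Y;W|C)\le\frac n2\log(1/b)$, we have $x\ge b$. Apply Theorem 3 to $U$ and $\gamma V$, and use $N(U|C)=1$. For every $\gamma>0$,

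$$1-2\gamma\rho+\gamma^2\ \ge\ x+\gamma^2\,\frac\Pi x.$$

Small values of $\gamma$ show that $x<1$. Taking $\gamma=(1-x)/\rho$ gives $\Pi\le g(x)\le g(b)$. By (10), $\Gamma\le F(y_0)$ again.

This proves (6) and the theorem. ∎

### B. Proof of Theorem 2

Positive capacity gives a function $\psi$ with nonconstant conditional mean. No constant $\chi$ can match it, so $\tau>0$.

#### 1) Achievability

*Emulating a Gaussian channel.* Fix $0<t<\tau$. Property $(\mathrm V_t)$ fails for some $Q$ and $\psi$. The quantities $\sigma_Q$ are norms on functions modulo constants, and they vary continuously with $Q$. We may therefore take $Q$ to have full support, and normalize $\sigma_Q(\psi)=1$.

Separate the vector $\mathbb E[\psi|X=\cdot\,]$ from the closed convex set $\{\mathbb E[\chi|X=\cdot\,]:\sigma_Q^2(\chi)\le t\}$. This set is symmetric and invariant under adding constants. We obtain a vector $\delta$ with $\sum_x\delta(x)=0$ such that

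$$\sum_x\delta(x)\,\mathbb E[\psi|X=x]=1,\qquad \Big|\sum_x\delta(x)\,\mathbb E[\chi|X=x]\Big|\le\frac{\sigma_Q(\chi)}{\sqrt t}\quad\text{for all }\chi.\tag{11}$$

Let $A$ take finitely many real values. To send $A$, use the channel $k$ times. Send each symbol $x$ exactly $kQ(x)+\sqrt k\,A\,\delta(x)+O(1)$ times, in a uniformly random order. The decoder computes

$$k^{-1/2}\sum_j\big(\psi(Y_j)-\mathbb E_Q\psi\big),$$

which converges in law to $A+G_1$ as $k\to\infty$.

By exchangeability, the eavesdropper need only keep the type of $Z^k$. Given $A$, this type is independent of the decoder's statistic. Its count vector is a sum of $|\mathcal X|$ independent multinomial vectors. Center and scale it, and smooth it uniformly over a lattice cell, which loses no information.

By the local limit theorem, the result converges in total variation, given $A$, to a Gaussian vector. On the hyperplane of vectors with sum zero, this Gaussian has mean $A\mu$ and a nonsingular covariance $\Sigma$, where

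$$\mu=\sum_x\delta(x)\bar P_{Z|X=x},\qquad \chi^{\mathsf T}\Sigma\chi=\sigma_Q^2(\chi).$$

By (11), $\mu^{\mathsf T}\Sigma^{-1}\mu\le1/t$. So the limiting observation is a degraded version of $A+\sqrt t\,G_2$. Conditional entropies of the finite variable $A$ are continuous in total variation, so they converge too.

If $\tau>1$, we could take $t>1$ and $A$ uniform on $\{\pm1\}$. Then $I(A;Y^k)>I(A;Z^k)$ for large $k$, and the secrecy capacity would be positive [20]. Hence $\tau\le1$.

*One pair of actions.* Let $A_0$ be one coordinate of the vector $A$ in (5), with $y=y^*$. Let $A$ be a finite quantization of $A_0$, and send it as above. The decoder adds $\epsilon G$ to its statistic and divides by $\sqrt{1+p}$ to obtain $V$.

We have

$$I(U,V;Z^k)=H(A)-H(A|Z^k)-H(A|U,V)+H(A|U,V,Z^k).$$

Thanks to the added noise, the joint law converges in total variation as $k\to\infty$, and so each term converges. The limit is at most $I(U,V;Z')$, where now

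$$V=\frac{A+\sqrt{1+\epsilon^2}\,G_1}{\sqrt{1+p}},\qquad Z'=A+\sqrt t\,G_2.$$

Write $I(U,V;Z')=h(Z')+h(V|U)-h(V,Z'|U)$. Refine the quantizer and let $\epsilon\to0$. The law of $(U,V)$ tends to $\bar P_\rho$ in total variation. By Lemma 1(3), the information tends to

$$\frac12\log\frac{p+t}{1+t-y^*/D},$$

and this tends to $R_\tau(\rho)$ as $t\uparrow\tau$.

*Removing the leakage.* Fix the parameters above, and regard each block of $k$ uses as one use of a channel with input $A$. It remains to show that the resulting target is achievable at every rate above $I(U,V;Z^k)$.

Generate $A^n$ symbol by symbol from $U^n$. Append $\lceil\epsilon'n\rceil$ dummy symbols so that the whole string has a fixed composition. This is possible except with exponentially small probability, and otherwise the dummy symbols are arbitrary. Send the string in an order selected by the key from a list of random permutations. The decoder undoes the permutation, so $T=(U^n,V^n)$ has exactly the required i.i.d. law.

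Apply Lemma 2. With a fresh permutation, the eavesdropper's output depends on $T$ only through the composition, whose entropy tends to zero. Let $r$ be the product of the eavesdropper's one-block marginals. All transition probabilities are positive, so $\jmath$ is at most $O(\epsilon'n)$ plus a sum of $n$ bounded i.i.d. terms with mean $I(U,V;Z^k)$.

By Hoeffding's inequality, the leakage vanishes at every rate above $I(U,V;Z^k)+O(\epsilon')$. Letting $\epsilon'\to0$ and taking the closure gives $R_0^*(\rho)\le R_\tau(\rho)$.

#### 2) Converse

We show that for $t\le1$, property $(\mathrm V_t)$ passes from two channels to their product. Fix a law of $X=(X_1,X_2)$ and a function $\psi(Y_1,Y_2)$. Write $\sigma^2(\psi)=\alpha+\beta$, where

$$\alpha=\mathbb E\operatorname{Var}(\psi|X,Y_2),\qquad \beta=\mathbb E\operatorname{Var}\big(\mathbb E[\psi|X,Y_2]\,\big|\,X\big).$$

For each $y_2$, apply the property of the first channel to $\psi(\cdot,y_2)$, with input law $P_{X_1|Y_2=y_2}$. This gives $\phi(Z_1,Y_2)$ with

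$$\mathbb E[\phi|X,Y_2]=\mathbb E[\psi|X,Y_2],\qquad \sigma^2(\phi)\le t\alpha+\beta.$$

For each $z_1$, apply the property of the second channel to $\phi(z_1,\cdot)$, with input law $P_{X_2|Z_1=z_1}$. This gives $\chi(Z_1,Z_2)$ with $\mathbb E[\chi|X]=\mathbb E[\psi|X]$ and

$$\sigma^2(\chi)\le\sigma^2(\phi)-(1-t)\,\mathbb E\operatorname{Var}(\phi|X,Z_1).$$

Since $Z_1$ and $Y_2$ are independent given $X$, Jensen's inequality gives $\mathbb E\operatorname{Var}(\phi|X,Z_1)\ge\beta$. Hence $\sigma^2(\chi)\le t(\alpha+\beta)$, as claimed.

By induction, $(\mathrm V_\tau)$ holds for any number $m$ of channel uses. Take the codes of Lemma 3. Apply the property to each coordinate of $\mathbb E[V|Y,C]$, for each value of $C$. This produces an estimator satisfying (7).

The derivation of (8) uses only (7) and the independence of the two noises. Therefore $\Gamma\le F(y^*)$, and Lemma 3 gives $R_0\ge R_\tau(\rho)$. ∎

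### C. Proof of Theorem 3

All entropies, informations and conditional expectations below are also conditioned on $C$. By scaling, assume $\mathbb E\|U-V\|^2=n$. For $0<\alpha<1$ and $\bar\alpha=1-\alpha$, put

$$\Phi=\alpha\,[h(V)-I(U;W)]+\bar\alpha\,[h(U)-I(V;W)].$$

We prove that

$$\frac2n\Phi\le\log\big(2\pi e\,\alpha^\alpha\bar\alpha^{\bar\alpha}\big).\tag{12}$$

Denote the two terms on the right of (3) by $b$ and $a$, in that order. Then (12) says $a^\alpha b^{\bar\alpha}\le\alpha^\alpha\bar\alpha^{\bar\alpha}$. The choice $\alpha=a/(a+b)$ gives $a+b\le1$, which is (3).

#### 1) An interpolation

We add noise to $V$ while gradually revealing $U$. For $t>0$, let

$$V_t=V+\sqrt t\,G,\qquad U_s=U+\frac{G'}{\sqrt s},\qquad s=\frac t{\alpha\bar\alpha}.$$

Let $\Phi(t)$ be the functional $\Phi$ for $(U,V_t,W)$, with every term conditioned on $U_s$. Conditional independence gives

$$\Phi(t)=\alpha\,h(U|W,U_s)+\bar\alpha\,h(V_t|W)+(\bar\alpha-\alpha)\big[h(U|U_s)-h(V_t|U_s)\big].$$

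The last bracket also equals $h(U|V_t,U_s)-h(V_t|U)$.

Conditioning on $U_s$ changes each entropy by at most $I(U;U_s)$, which tends to zero with $t$. Together with Lemma 1(2), this shows that $\Phi(t)\to\Phi$ as $t\downarrow0$.

#### 2) The derivative

In this step, norms and inner products include an expectation. Define

$$\eta=\frac{\mathbb E[G|V_t,W]}{\sqrt t},\qquad \eta_0=\frac{\mathbb E[G|V_t,U_s]}{\sqrt t},\qquad \hat U_1=\mathbb E[U|W,U_s],\qquad \hat U_2=\mathbb E[U|V_t,U_s].$$

By conditional independence, $\eta$ and $\hat U_1$ are unchanged if we condition on all of $(V_t,W,U_s)$. Thus $\eta_0$ and $\hat U_2$ are their orthogonal projections on the functions of $(V_t,U_s)$.

Put $\gamma=\alpha/(\alpha+t)$ and

$$\tilde U=\gamma V_t+(1-\gamma)U_s,\qquad f_0=U-\hat U_1,\qquad f_1=\hat U_1-\hat U_2,\qquad f_2=\hat U_2-\tilde U.$$

The vectors $f_0,f_1,f_2$ are orthogonal, so

$$\|f_0\|^2+\|f_1\|^2+\|f_2\|^2=\|U-\tilde U\|^2=n\Big[\gamma^2(1+t)+\frac{(1-\gamma)^2}s\Big]=n\gamma.\tag{13}$$

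Both $f_1$ and $\eta-\eta_0$ are orthogonal to the functions of $(V_t,U_s)$. Also, $G$ is independent of $(\hat U_1,U_s,V)$. Hence

$$\langle\eta-\eta_0,f_1\rangle+\langle\eta_0,f_2\rangle=\langle\eta,\hat U_1-\tilde U\rangle=\frac{\langle G,\hat U_1-\tilde U\rangle}{\sqrt t}=-n\gamma.\tag{14}$$

Differentiate $\Phi(t)$ by Lemma 1(1) and 1(2). For the bracket, use its first form for the derivative in $t$ and its second form for the derivative in $s$. The partial derivatives are continuous for $s,t>0$, so

$$\begin{aligned}2\Phi'(t)&=\bar\alpha\|\eta\|^2-(\bar\alpha-\alpha)\|\eta_0\|^2-\frac{\alpha\|f_0\|^2+(\bar\alpha-\alpha)(\|f_0\|^2+\|f_1\|^2)}{\alpha\bar\alpha}\\&=\bar\alpha\|\eta-\eta_0\|^2+\alpha\|\eta_0\|^2-\frac{\|f_0\|^2}\alpha-\Big(\frac1\alpha-\frac1{\bar\alpha}\Big)\|f_1\|^2.\end{aligned}$$

Completing squares gives

$$\bar\alpha\|\eta-\eta_0\|^2\ge-2\langle\eta-\eta_0,f_1\rangle-\frac{\|f_1\|^2}{\bar\alpha},\qquad \alpha\|\eta_0\|^2\ge-2\langle\eta_0,f_2\rangle-\frac{\|f_2\|^2}\alpha.$$

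Substitute these bounds and use (13) and (14). We obtain

$$\frac2n\Phi'(t)\ge2\gamma-\frac\gamma\alpha=\frac{2\alpha-1}{\alpha+t}.\tag{15}$$

#### 3) The limit

Mutual information is nonnegative, so $\Phi(t)\le\alpha\,h(V_t)+\bar\alpha\,h(U|U_s)$. Bound these entropies by second moments, and integrate (15) from $0$ to $t$. This gives

$$\frac2n\Phi\le\log(2\pi e)+\alpha\log\Big(t+\frac{\mathbb E\|V\|^2}n\Big)+\bar\alpha\log\frac{\alpha\bar\alpha}t-(2\alpha-1)\log\Big(1+\frac t\alpha\Big).$$

As $t\to\infty$, the terms in $\log t$ cancel. The right side tends to $\log(2\pi e)+\alpha\log\alpha+\bar\alpha\log\bar\alpha$, which proves (12). ∎

## References

[1] G. Cervia, G. Bassi, and M. Skoglund, "Secure strong coordination," arXiv:2009.01572, 2020.

[2] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[3] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

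[4] S. Satpathy and P. Cuff, "Secure cascade channel synthesis," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] V. Ramachandran, T. J. Oechtering, and M. Skoglund, "Multi-terminal strong coordination subject to secrecy constraints," arXiv:2411.14123, 2024.

[6] F. Haddadpour, M. H. Yassaee, S. Beigi, A. Gohari, and M. R. Aref, "Simulation of a channel with another channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[7] S. A. Obead, B. N. Vellambi, and J. Kliewer, "Strong coordination over noisy channels," arXiv:1808.05475, 2018.

[8] G. Xu, W. Liu, and B. Chen, "A lossy source coding interpretation of Wyner's common information," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, 1959.

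[11] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[12] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] L. Yu, H. Li, and W. Li, "Joint source-channel secrecy using uncoded schemes: Towards secure source broadcast," arXiv:1607.07040, 2016.

[14] M. P. Wilson and K. Narayanan, "Transmitting an analog Gaussian source over a Gaussian wiretap channel under SNR mismatch," arXiv:0908.2203, 2009.

[15] J. Villard, P. Piantanida, and S. Shamai, "Secure transmission of sources over noisy channels with side information at the receivers," arXiv:1201.2315, 2012.

[16] T. A. Courtade, "Strengthening the entropy power inequality," arXiv:1602.03033, 2016.

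[17] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[18] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[19] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[20] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[21] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012, 2026.

[22] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.
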